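# Privacy of Averaged SGD under Heavy-Tailed Noise: Sharp Guarantees beyond Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with $\alpha$-stable perturbations is known to have a private last iterate, even for non-convex losses and without clipping. One often releases an average of the iterates instead, and averaging cancels the noise on which privacy rests. We determine how much privacy is left. For smooth dissipative losses, $n$ data points and arbitrary weights $w$, the output $\sum_k w_k\theta_k$ is $(0,\mathcal O(\mu))$-differentially private with $\mu=\|w\|_1/(n\|w\|_\alpha)$. This order is attained for every nonnegative $w$. We also prove $(\epsilon,\delta)$ guarantees with $\delta\ll 1/n$. For the average of $N$ iterates the rate is $N^{1-1/\alpha}/n$, which for $\alpha<2$ is polynomially smaller than the composition rate $\sqrt N/n$. The trajectory of unclipped gradient descent moves in the opposite direction: its sharp rate is $N^{1/\alpha}/n$. Hence, for $n^{\alpha}\ll N\ll n^{\alpha/(\alpha-1)}$, the trajectory can expose a record with probability tending to one while its average is asymptotically perfectly private.

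## 1 Introduction

**Context.** Given a dataset $X_n=(x_1,\dots,x_n)\in\mathcal X^n$ and a loss $f$, noisy SGD attempts to minimize $\frac1n\sum_i f(\theta,x_i)$ over $\theta\in\mathbb R^d$ through the recursion

$$\theta_k=\theta_{k-1}-\frac{\eta}{b}\sum_{i\in\Omega_k}\nabla f(\theta_{k-1},x_i)+\sigma\xi_k. \tag{1}$$

Here $\theta_0$ is fixed, the batches $\Omega_k$ are independent uniform $b$-subsets of $\{1,\dots,n\}$, and the $\xi_k$ are independent rotationally invariant $\alpha$-stable vectors. The noise is Gaussian for $\alpha=2$ and has infinite variance for $\alpha<2$.

There are two main ways to certify the differential privacy (DP) of such a recursion. Composition protects all $N$ iterates. It needs bounded gradient sensitivity and gives a privacy loss of order $\sqrt N/n$ (Dwork and Roth, 2014; Abadi et al., 2016). Hidden-state analyses protect only the last iterate, and can give bounds that do not grow with $N$ (Feldman et al., 2018; Chourasia et al., 2021; Altschuler and Talwar, 2022; Asoodeh and Diaz, 2023).

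Our starting point is the work of Şimşekli et al. (2024). They proved that the last iterate of (1) is $(0,\mathcal O(1/n))$-DP uniformly in time, for dissipative losses and without clipping. Dupuis et al. (2025) later obtained Rényi DP for the last iterate under bounded sensitivity. Their bounds are time-uniform when a fractional Poincaré inequality holds.

The last iterate is often not the model that is released. Iterate averaging is standard in stochastic optimization (Polyak and Juditsky, 1992), has been studied under infinite variance (Wang et al., 2021), and is used in private training (De et al., 2022). Its privacy is usually obtained from composition or, for strongly convex losses, by adding fresh noise to the output (e.g., Pandey et al., 2026). Feldman et al. (2020, Section 6) showed that last-iterate guarantees need not transfer to the average, even for Gaussian noise and contractive updates.

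**Objective.** We ask how long heavy-tailed SGD can be averaged before it stops being private. For deterministic weights $w\in\mathbb R^N\setminus\{0\}$, set

$$S:=\sum_{k=1}^N w_k\theta_k,\qquad \mu:=\frac{\|w\|_1}{n\|w\|_\alpha}. \tag{2}$$

In mean estimation with $w\ge0$, one record shifts $S$ by about $\|w\|_1/n$, and $S$ contains stable noise of scale about $\|w\|_\alpha$. This suggests $\mu$ as the privacy loss.

For a non-convex loss, however, $S$ is a nonlinear function of the noise. Last-iterate arguments do not apply, because the running sum never forgets its past. Composition cannot go below $\sqrt N/n$. We show that $\mu$ is nevertheless the right answer. The main observation is that someone who sees only every second iterate cannot tell at which of two steps a large jump occurred. This ambiguity alone leaves noise of scale $\|w\|_\alpha$ in $S$.

**Contributions.**

- Under the regularity assumptions of Şimşekli et al. (2024), $S$ is $(0,C\mu)$-DP for all $N$, $w$ and $b$ (Theorem 5). Their last-iterate rate is the case of a single nonzero weight. The bound is sharp for every $w\ge0$ (Proposition 7).
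- Under bounded sensitivity, an average over at least one epoch is $(\epsilon,\delta)$-DP with $\epsilon=\mu\,\mathrm{polylog}(1/\delta)$. Unbounded sensitivity adds a term to $\delta$, which is $\tilde{\mathcal O}(n^{-\alpha})$ for full batches and fixed $\epsilon$ (Theorem 6). The private horizon thus grows from $n^2$ to $n^{\alpha/(\alpha-1)}$, up to logarithms. With Cauchy noise and bounded sensitivity it is unlimited.
- The full-batch trajectory has the sharp rate $N^{1/\alpha}/n$ (Theorem 9).

For full batches, the worst-case total variation (TV) distances between neighboring outputs therefore have the following orders, capped at one.

| Released object | $\alpha=2$ | $1<\alpha<2$ |
|---|---|---|
| Last iterate | $1/n$ | $1/n$ |
| Average of $N$ iterates | $\sqrt N/n$ | $N^{1-1/\alpha}/n$ |
| All $N$ iterates | $\sqrt N/n$ | $N^{1/\alpha}/n$ |

## 2 Technical Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_t$ for sequence norms and $\|\cdot\|_{L^p}$ for integral norms. Weights are extended by zero outside $\{1,\dots,N\}$. The letter $p$ denotes an integer with $p\ge2$.

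Constants $C,c>0$ may change from line to line. They depend only on $d,\alpha,\eta,\sigma,\theta_0$ and the constants in Section 3. They never depend on $n,b,N,w,p,\epsilon,\delta$ or the data.

### 2.1 Differential privacy

Two datasets are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all neighbors $X_n,\hat X_n$ and all measurable sets $E$,

$$\mathbb P(\mathcal A(\hat X_n)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(X_n)\in E)+\delta .$$

This implies $\mathrm{TV}(\mathcal A(X_n),\mathcal A(\hat X_n))\le\epsilon+\delta$. For $\epsilon=0$ the two statements are equivalent.

### 2.2 Smoothness of conditional laws

Let $\nu,\nu'$ be probability measures on $\mathbb R^d$ with densities $g,g'$ with respect to a common measure. The Matusita distance is $H_p(\nu,\nu'):=\|g^{1/p}-g'^{1/p}\|_{L^p}$. Its $p$-th power is the $f$-divergence of the convex function $t\mapsto|1-t^{1/p}|^p$, so it is jointly convex and lower semicontinuous.

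Let $\nu+h$ denote the translate of $\nu$ by $h$. For a random vector $Y$ and a $\sigma$-field $\mathcal G$, define

$$\mathcal I_p(\nu):=\sum_{i=1}^d\sup_{t\ne0}\frac{H_p^p(\nu,\nu+te_i)}{|t|^p},\qquad J_p(Y\mid\mathcal G):=\big(\mathbb E\,\mathcal I_p(\mathrm{Law}(Y\mid\mathcal G))\big)^{1/p}.$$

Informally, $1/J_p$ is the size of the shifts that $Y$ can hide from an observer who knows $\mathcal G$. We use three properties.

- **(J1)** If $Z$ is $\mathcal G$-measurable and $a\neq0$, then $J_p(aY+Z\mid\mathcal G)=J_p(Y\mid\mathcal G)/|a|$. By convexity, enlarging $\mathcal G$ can only increase $J_p$.
- **(J2)** By the triangle inequality, $H_p(\nu,\nu+h)\le\sqrt d\,\|h\|\,\mathcal I_p(\nu)^{1/p}$.
- **(J3)** If $\nu$ has a positive, locally Lipschitz density $g$, then $\mathcal I_p(\nu)\le\sum_i\|\partial_i g^{1/p}\|_{L^p}^p\le d\,p^{-p}\int\|\nabla\log g\|^p g$.

### 2.3 Stable distributions

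We normalize $\mathbb E e^{\mathrm iu^\top\xi}=e^{-\|u\|^\alpha}$ and take $\alpha\in[1,2]$. Let $q$ be the density of $\sigma\xi$, and let $\psi:=\nabla\log q$. As a Gaussian scale mixture, $q$ is positive and radially nonincreasing. It satisfies $\nabla q(x)=-2\pi x\,q_{d+2}(\|x\|)$, where $q_{d+2}$ is the radial profile in dimension $d+2$.

For $\alpha<2$ we have $q(x)\asymp(1+\|x\|)^{-d-\alpha}$ (Blumenthal and Getoor, 1960), so $\psi$ is bounded. For $\alpha=2$ it is linear. In both cases,

$$\|\psi(\sigma\xi)\|_{L^p}\le C\sqrt p. \tag{3}$$

For $1<\alpha<2$, $X=a\|\xi\|$ and $a,u>0$, integrating the tail gives

$$\mathbb E[X\mathbf 1_{X>u}]\le Ca^\alpha u^{1-\alpha},\qquad \mathbb E[X^2\mathbf 1_{X\le u}]\le Ca^\alpha u^{2-\alpha}. \tag{4}$$

## 3 Main Assumptions

### 3.1 Regularity conditions

The following conditions are those of Şimşekli et al. (2024). They are in force throughout.

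**Assumption 1.** The set $\mathcal X$ has diameter at most $D$, and for all $\theta,\hat\theta,x,\hat x$,

$$\|\nabla f(\theta,x)-\nabla f(\hat\theta,\hat x)\|\le K_1\|\theta-\hat\theta\|+K_2\|x-\hat x\|(\|\theta\|+\|\hat\theta\|+1).$$

**Assumption 2.** There are $m>0$ and $B,K\ge0$ such that, for all $\theta,\hat\theta,x$,

$$\|\nabla f(0,x)\|\le B,\qquad\langle\nabla f(\theta,x)-\nabla f(\hat\theta,x),\theta-\hat\theta\rangle\ge m\|\theta-\hat\theta\|^2-K.$$

The step-size satisfies $0<\eta\le m/(2K_1^2)$.

These conditions allow non-convex losses, and they cover regularized linear and logistic regression. They force $m\le K_1$, so $\eta K_1\le1/2$.

Put $\kappa:=\sqrt{1-\eta m}$ and $K_0:=\sqrt{2\eta K}+\eta B$. We call a map $T$ *admissible* if

$$T-\mathrm{id}\text{ is }\tfrac12\text{-Lipschitz},\qquad\|Tx-Ty\|\le\kappa\|x-y\|+K_0,\qquad\|Tx\|\le\kappa\|x\|+K_0. \tag{5}$$

Expanding $\|Tx-Ty\|^2$ shows that $T=\mathrm{id}-\eta h$ is admissible whenever $h$ is a convex combination of gradients $\nabla f(\cdot,x)$. An admissible map is a $\frac32$-Lipschitz bijection with a $2$-Lipschitz inverse.

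An *admissible chain* is a recursion $\theta_k=T_k\theta_{k-1}+\sigma\xi_k$ with deterministic admissible maps $T_k$. Given the batches, (1) is such a chain. Every admissible chain satisfies

$$1+\|\theta_k\|\le C+\sigma\sum_{l=1}^k\kappa^{k-l}\|\xi_l\|. \tag{6}$$

### 3.2 (Optional) Bounded sensitivity

The next condition is used only where we say so.

**Assumption 3.** $\|\nabla f(\theta,x)-\nabla f(\theta,\hat x)\|\le K_3$ for all $\theta,x,\hat x$.

It holds for regularized logistic regression and fails for ridge regression.

## 4 Privacy of the Averaged Iterate

The argument has three steps. We first show that $S$ stays smooth when some iterates are revealed. We then confine the effect of perturbing one step to a short window. Together, these facts show that $S$ says little about any single noise vector. Lemmas 1–4 hold for $\alpha\in[1,2]$, and Lemmas 2–4 hold for every admissible chain.

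**The noise that survives averaging.** We begin with a statement about independent vectors. Revealing the sum of each pair discloses the large jumps, but not which member of the pair made them.

**Lemma 1.** *Let $\zeta_k,\zeta_k'$ be independent copies of $\xi$, and let $u\ne0$ be a finite sequence of reals. Then*

$$J_p\Big(\sum_k u_k\zeta_k\ \Big|\ (\zeta_k+\zeta_k')_k\Big)\le\frac{C}{\|u\|_\alpha}.$$

With a fixed probability, two consecutive steps of the nonlinear chain can be generated from such a pair, in such a way that the later iterate depends on the pair only through its sum. This gives the central estimate. We write $\theta_W=(\theta_k)_{k\in W}$.

**Lemma 2.** *For every finite set $W$ of times with $w\mathbf 1_{W^c}\neq0$,*

$$J_p(S\mid\theta_W)\le\frac{Cp}{\|w\mathbf 1_{W^c}\|_\alpha}.$$

**Perturbing a single step.** The next lemma expresses the score of one noise vector through two copies of the chain that merge quickly.

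**Lemma 3.** *Fix $j\ge1$. Using auxiliary randomness $\mathcal U$ independent of the chain $\theta$, one can construct a process $\theta'$ with the same law as $\theta$, and a random vector $A$, with the following properties.*

1. *$\theta_k'=\theta_k$ for $k<j$, and $\|\theta_k'-\theta_k\|\le C$ for all $k$.*
2. *The time $\tau:=\min\{\ell\ge0:\theta'_{j+\ell}=\theta_{j+\ell}\}$ satisfies $\mathbb P(\tau\ge\ell)\le Ce^{-c\ell}$. The processes agree from time $j+\tau$ on.*
3. *For each $\ell\geq0$, the vectors $A,\theta'_j,\dots,\theta'_{j+\ell}$ are functions of $\mathcal U$ and $\theta_{j-1},\dots,\theta_{j+\ell}$.*
4. *$\|A\|_{L^p}\le Cp^2$, and for every bounded measurable $\mathbb R^d$-valued function $\Phi$ of the path,*
$$\mathbb E[\psi(\sigma\xi_j)^\top\Phi(\theta)]=\mathbb E[A^\top(\Phi(\theta)-\Phi(\theta'))].$$

**What the average reveals about one step.** Define $\Gamma_j:=\mathbb E[\psi(\sigma\xi_j)\mid\theta_{j-1},S]$.

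**Lemma 4.** *For each $p$ there are numbers $a_1,\dots,a_N\ge0$, not depending on the maps $T_k$, such that*

$$\|\Gamma_j\|_{L^p}\le Cp^6a_j\qquad\text{and}\qquad\|a\|_t\le\frac{\|w\|_t}{\|w\|_\alpha}\quad\text{for all }t\in[1,\infty].$$

For uniform weights, the score of one step thus shrinks from order one to order $N^{-1/\alpha}$.

**Privacy guarantees.** We now return to SGD with random batches.

**Theorem 5.** *Let $\alpha\in(1,2]$, or let $\alpha=1$ and suppose that Assumption 3 holds. For all $N$, $b$ and $w$, the output $S$ in (2) is $(0,C\mu)$-DP.*

For the uniform average, $\mu=N^{1-1/\alpha}/n$. For a tail average or an exponential moving average, $N$ is replaced by the effective window length, however long the run. For $\alpha=1$, every choice of weights gives $\mu=1/n$.

A $(0,\delta)$ guarantee with $\delta\ge1/n$ does not rule out publishing a random record. The next theorem allows much smaller $\delta$. Put

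$$\bar\mu:=\max\Big\{\mu,\ \frac{\|w\|_\infty}{b\|w\|_\alpha}\Big\}.$$

We have $\bar\mu=\mu$ for full batches, and for any uniform average over at least $n/b$ iterates.

**Theorem 6.** *Under the conditions of Theorem 5, there is $C$ such that the following holds whenever $0<\delta\le1/e$ and $C\bar\mu\log^8(1/\delta)\le\epsilon\le1$.*

*(i) If Assumption 3 holds, or if $\alpha=2$, then $S$ is $(\epsilon,\delta)$-DP.*

*(ii) Otherwise, $S$ is $(\epsilon,\delta')$-DP with*

$$\delta'=\delta+\frac{C\log^{12}(1/\delta)}{n\,(b\epsilon)^{\alpha-1}}.$$

For example, take $\alpha=3/2$, a loss with bounded sensitivity, and the uniform average over $N=n^{5/2}$ steps. Composition is vacuous here, whereas Theorem 6 gives $\epsilon=\mathcal O(n^{-1/6}\log^8(1/\delta))$.

### 4.1 Sharpness and accuracy

**Proposition 7.** *Let $\alpha\in[1,2]$, $f(\theta,x)=\frac12\|\theta-x\|^2$ and $\mathcal X=\{0,e_1\}$. For all $n,b,N$ and all nonzero $w\ge0$, there are neighbors whose outputs satisfy $\mathrm{TV}(S,\hat S)\ge c\min(1,\mu)$. Hence any $(\epsilon,\delta)$ guarantee has $\epsilon+\delta\ge c\min(1,\mu)$.*

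The next result shows that the scale found in Lemma 2 is the full size of the fluctuations of $S$.

**Proposition 8.** *For $\alpha\in(1,2]$ and every dataset, $\mathbb E\|S-\mathbb ES\|\le C\|w\|_\alpha$.*

When $\|w\|_1=1$, the product of the fluctuation and the privacy loss in Theorem 5 is therefore $\mathcal O(1/n)$, for every averaging scheme. This is the trade-off of output perturbation for a statistic of sensitivity $1/n$, obtained here without convexity or additional noise. It also explains the longer horizon under heavy tails: the noise averages out more slowly, and what remains of it protects the data. The proposition concerns fluctuations around $\mathbb ES$, and not the distance to a minimizer.

## 5 Privacy of the Trajectory

Without clipping, a large jump moves the chain to a place where gradients are very sensitive to the data. An observer of the whole trajectory can exploit the step that follows.

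**Theorem 9.** *Let $b=n$, $N\ge2$ and $\alpha\in(1,2]$.*

*(i) The trajectory $(\theta_1,\dots,\theta_N)$ is $(0,CN^{1/\alpha}/n)$-DP.*

*(ii) Let $\alpha<2$ and consider the ridge loss $f(\theta,x)=\frac12(x^\top\theta)^2+\frac12\|\theta\|^2$ on $\mathcal X=\{0,e_1\}$. There are neighbors whose trajectories are at TV distance at least $c\min(1,N^{1/\alpha}/n)$. This distance tends to one if $N/n^\alpha\to\infty$.*

For $\alpha=2$, the matching lower bound follows from Proposition 7 by post-processing. Theorems 5 and 9 together give the table in Section 1. For $1<\alpha<2$ and $n^\alpha\ll N\ll n^{\alpha/(\alpha-1)}$, the ridge example has trajectories at TV distance tending to one and averages at TV distance tending to zero.

### 5.1 Comparison to prior work

The guarantees of Şimşekli et al. (2024) and Dupuis et al. (2025) concern the law of a single iterate and do not control (2).

An analysis that protects the whole trajectory cannot reach our horizon, even with bounded sensitivity. In the full-batch example of Proposition 7, the trajectory reveals $N$ independent noisy observations of a shift $\eta/n$. Counting signs detects this shift once $N\gg n^2$.

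Our results do not improve the known dependence on the dimension. The constants produced by our proofs grow at least exponentially in $d$.

## 6 Conclusion

For dissipative losses, the worst-case privacy loss of a weighted average of unclipped SGD iterates has order $\|w\|_1/(n\|w\|_\alpha)$. With Gaussian noise, the uniform average and the full-batch trajectory have the same worst-case rate. Heavy tails separate them, with exponents $1-1/\alpha$ and $1/\alpha$. We have not optimized the logarithms or the additional term in Theorem 6, nor the dependence on $d$, $\eta$ and $\sigma$. Whether averages satisfy pure DP at rate $\mu$ under bounded sensitivity is left open.

## Appendix

Appendix A proves the results of Section 4, Appendix B proves Theorem 9, and Appendix C contains two technical lemmas.

## A Proofs of the Results of Section 4

### A.1 Proof of Lemma 1

Discard the zero entries of $u$ and normalize $\|u\|_\alpha=1$. If $\alpha=2$, the conditional law is Gaussian with identity covariance, and (J3) gives the claim. Assume now that $\alpha<2$.

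Let $\mathrm L,\mathrm L'$ be independent Lévy processes with $\mathrm L_1$ and $\mathrm L_1'$ distributed as $\xi$. Divide $[0,1]$ into intervals of lengths $|u_k|^\alpha$. The increments of $(\mathrm L,\mathrm L')$ over these intervals have the joint law of $(u_k\zeta_k,u_k\zeta_k')_k$. By (J1), it suffices to prove

$$J_p(\mathrm L_1\mid\mathcal Z)\le C,\qquad\text{where }\mathcal Z:=\sigma(\mathrm L_t+\mathrm L_t':t\le1).$$

*Step 1: given $\mathcal Z$, the vector $\mathrm L_1$ has a $C^1$ density $g$ with $V:=\mathbb E\|\nabla g\|_{L^1}<\infty$.*

The jumps $z_i$ of $\mathrm L+\mathrm L'$ on $[0,1]$ form a Poisson process with intensity $c\|z\|^{-d-\alpha}\mathrm dz$. Given $\mathcal Z$, they are assigned to $\mathrm L$ or $\mathrm L'$ by independent fair signs $\mathsf s_i$. By symmetry and the Lévy–Itô decomposition,

$$2\mathrm L_1=(\mathrm L_1+\mathrm L_1')+\sum_{\|z_i\|>1}\mathsf s_iz_i+R,\qquad R:=\sum_{\|z_i\|\le1}\mathsf s_iz_i.$$

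The conditional law of $2\mathrm L_1$ is thus a finite mixture of translates of the conditional law of $R$. It suffices to treat $R$.

We average its Fourier transform over the jumps, as is classical for Bernoulli convolutions (Kahane and Salem, 1958). The conditional characteristic function is $\varphi(v)=\prod_{\|z_i\|\le1}\cos(v^\top z_i)$. For $\|v\|\ge1$, the exponential formula for Poisson processes gives

$$\mathbb E\varphi(v)^2=\exp\Big(-c\int_{\|z\|\le1}\frac{\sin^2(v^\top z)}{\|z\|^{d+\alpha}}\mathrm dz\Big)\le e^{-c\|v\|^\alpha}.$$

The last step restricts the integral to $\|z\|\le1/\|v\|$ and rescales.

It follows that $\mathsf H:=\int(1+\|v\|^2)|\varphi(v)|\,\mathrm dv$ has finite mean. By Fourier inversion, $R$ has a $C^2$ conditional density $g_R$ whose Hessian has norm at most $\mathsf H$. Since $g_R\ge0$, Taylor's formula gives $\|\nabla g_R\|^2\le2\mathsf Hg_R$. By Cauchy–Schwarz,

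$$\int\sqrt{g_R}\le C\Big(\int(1+\|y\|)^{d+1}g_R(y)\,\mathrm dy\Big)^{1/2}.$$

Therefore

$$\mathbb E\|\nabla g_R\|_{L^1}\le C(\mathbb E\mathsf H)^{1/2}\big(\mathbb E(1+\|R\|)^{d+1}\big)^{1/2}.$$

The last moment is finite because $R$ is infinitely divisible with a Lévy measure of bounded support (Sato, 1999, Theorem 25.3).

*Step 2.* Split $[0,1]$ into $p+1$ equal intervals. Given $\mathcal Z$, the corresponding increments of $\mathrm L$ are independent. The conditional density $g_l$ of the $l$-th increment depends only on the increments of $\mathrm L+\mathrm L'$ inside that interval. Hence $g_0,\dots,g_p$ are independent random functions. By scaling, $\mathbb E\|\nabla g_l\|_{L^1}=(p+1)^{1/\alpha}V$. Lemma 10 and $\alpha\ge1$ now give

$$J_p^p(\mathrm L_1\mid\mathcal Z)\le\frac{d(p+1)}{p!}\big((p+1)V\big)^p\le C^p.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We combine splitting (Nummelin, 1978) with conditioning on alternate sites, a device from local limit theory (Dobrushin and Tirozzi, 1977).

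*Step 1: a two-step minorization.* Given $\theta_{k-1}$, put $a=T_k\theta_{k-1}$ and $T=T_{k+1}$. The pair $(\theta_k,\theta_{k+1})$ has density $q(y-a)\,q(y'-Ty)$. For independent copies $\zeta_k,\zeta_k'$ of $\xi$, consider instead the pair

$$\Big(a+\tfrac\sigma2\zeta_k,\ \ T\big(a+\tfrac\sigma2(\zeta_k+\zeta_k')\big)\Big). \tag{7}$$

By the bi-Lipschitz change of variables, its density is

$$4^d\,q(2(y-a))\,q(2(T^{-1}y'-y))\,|\det\nabla T^{-1}(y')|\le8^d\,q(y-a)\,q(y'-Ty).$$

The inequality uses the radial monotonicity of $q$, the bound $\|y'-Ty\|\le2\|T^{-1}y'-y\|$, and $|\det\nabla T^{-1}|\le2^d$. So the two steps may be generated by (7) with probability $\beta:=8^{-d}$, and by a residual Markov kernel otherwise.

*Step 2: construction of the chain.* Put $u=w\mathbf 1_{W^c}$ and normalize $\|u\|_\alpha=1$. Choose $k_*$ with $|u_{k_*}|=u_*:=\|u\|_\infty$. Among the indices with $u_k\ne0$ and $|k-k_*|\ge2$, choose a parity class $\mathcal K$ such that

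$$\sum_{k\in\mathcal K}|u_k|^\alpha\ge\frac{1-3u_*^\alpha}{2}.$$

The blocks $\{k,k+1\}$, $k\in\mathcal K$, are disjoint from each other and from $\{k_*,k_*+1\}$.

Draw independent Bernoulli($\beta$) variables $I=(I_k)_{k\in\mathcal K}$. Generate block $k$ by (7) if $I_k=1$, and by the residual kernel if $I_k=0$. Generate all remaining steps in the usual way. The residual blocks and the remaining steps use their own independent seeds. This construction has the law of the original chain. Put $M:=\sum_{k\in\mathcal K}I_k|u_k|^\alpha$.

*Step 3: two bounds conditionally on $I$.* Fix the value of $I$ and let $\mathcal K_1=\{k\in\mathcal K:I_k=1\}$. Let $\mathcal G$ be generated by the seeds and by the sums $\zeta_k+\zeta_k'$, $k\in\mathcal K_1$.

By (7) and induction, every $\theta_k$ with $k\notin\mathcal K_1$ is $\mathcal G$-measurable. In particular, $\theta_W$ is $\mathcal G$-measurable. Moreover, $S$ equals $\frac\sigma2\sum_{k\in\mathcal K_1}u_k\zeta_k$ plus a $\mathcal G$-measurable vector. Lemma 1 and (J1) show that, under the law conditioned on $I$,

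$$J_p(S\mid\theta_W)\le CM^{-1/\alpha}.$$

Alternatively, condition on all iterates except $\theta_{k_*}$. The conditional density of $\theta_{k_*}$ is proportional to

$$y\mapsto q(y-T_{k_*}\theta_{k_*-1})\,q(\theta_{k_*+1}-T_{k_*+1}y).$$

At $y=\theta_{k_*}$, its logarithmic gradient has norm at most $\|\psi(\sigma\xi_{k_*})\|+\frac32\|\psi(\sigma\xi_{k_*+1})\|$. Both noise vectors are independent of $I$. Thus (J1), (J3) and (3) give the second bound $J_p(S\mid\theta_W)\le C/u_*$.

*Step 4: averaging over $I$.* By (J1) and Step 3, the unconditional quantity satisfies

$$J_p^p(S\mid\theta_W)\le C^p\,\mathbb E\big[\max(M,u_*^\alpha)^{-p/\alpha}\big].$$

If $u_*^\alpha\ge1/6$, the expectation is at most $6^p$. Otherwise $\mathbb EM\ge\beta/4$. The summands of $M$ lie in $[0,u_*^\alpha]$, so the Chernoff bound gives $\mathbb P(M\le\beta/8)\le\exp(-\beta/(32u_*^\alpha))$. The expectation is then at most

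$$(8/\beta)^p+\sup_{t\ge1}t^pe^{-\beta t/32}\le(Cp)^p.\qquad\blacksquare$$

### A.3 Proof of Lemma 3

Step $j$ uses an exchangeable pair, in the spirit of Chatterjee (2007). The later steps use the coupling of Mineka (1973); see also Luo and Wang (2019).

*Step $j$.* Let $U$ be independent of the chain, with density $\chi(u)\propto\exp(-1/(1-\|u\|^2))$ on the unit ball. Put $z=\sigma\xi_j$ and $Y=z+U$. Draw $z'$ afresh from the conditional law of $z$ given $Y$. Then $z'$ has density $q$, and $\|z-z'\|\le2$. Set $\theta'_k=\theta_k$ for $k<j$, and

$$\theta_j':=T_j\theta_{j-1}+z',\qquad A:=\psi(z)-\nabla\log\chi(U).$$

We have $\|\nabla\log\chi(U)\|\le2(1-\|U\|^2)^{-2}$, and $(1-\|U\|^2)^{-1}$ has a finite exponential moment. Together with (3), this gives $\|A\|_{L^p}\le Cp^2$.

By the symmetry of $\chi$, $\mathbb E[A\mid z]=\psi(z)$. Also, $A$ is the logarithmic gradient at $z$ of the conditional density of $z$ given $Y$. That density is proportional to $q(\cdot)\chi(Y-\cdot)$, which is smooth and compactly supported. Hence $\mathbb E[A\mid Y]=0$, and so $\mathbb E[A\mid z']=0$.

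*Later steps.* Choose $r_0\ge1$ with $K_0/(1-\kappa)\le r_0/2$, and an integer $m_0$ with $\kappa^{m_0}\le1/4$. Proceed in rounds of $m_0$ steps. Suppose that a round starts at distance at most $2r_0$, as the first one does.

Use common noise in all steps of the round but the last. By (5), the distance after $r$ maps is at most $2\kappa^rr_0+(1-\kappa^r)r_0/2\le2r_0$. At the last step $k$, the vector $v:=T_k\theta_{k-1}-T_k\theta_{k-1}'$ therefore satisfies $\|v\|\le r_0$.

Obtain the noise of $\theta'$ at that step from $z_k=\sigma\xi_k$ by one Metropolis move with target $q$ and equally likely proposals $z_k\pm v$. Given the past, the result has density $q$. The new difference is $0$, $v$ or $2v$, so its norm is again at most $2r_0$. It vanishes with probability at least

$$\tfrac12\inf_{\|v\|\le r_0}\int\min\{q(y),q(y+v)\}\,\mathrm dy>0.$$

Once the difference vanishes, it stays zero. This proves properties 1–3 and the equality of the laws.

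For property 4, fix $\theta_0,\dots,\theta_{j-1}$, and let $h(z)$ be the conditional mean of $\Phi(\theta)$ given $\sigma\xi_j=z$. After time $j$, each noise vector of either process has density $q$ given the joint past. The conditional means of $\Phi(\theta)$ and $\Phi(\theta')$ given $(z,U,z')$ are therefore $h(z)$ and $h(z')$. The two identities for $A$ give $\mathbb E[A^\top(h(z)-h(z'))]=\mathbb E[\psi(z)^\top h(z)]$. $\blacksquare$

### A.4 Proof of Lemma 4

Let $p'=p/(p-1)$. Let $\Phi=\phi(\theta_{j-1},S)$ be bounded and $\mathbb R^d$-valued, with $\|\Phi\|_{L^{p'}}\le1$. Use Lemma 3, and put $S'=\sum_kw_k\theta_k'$ and $\Phi'=\phi(\theta_{j-1},S')$. Then $\Phi'$ has the law of $\Phi$, and

$$\mathbb E[\Gamma_j^\top\Phi]=\sum_{\ell\ge0}\mathbb E[\mathbf 1_{\tau=\ell}\,A^\top(\Phi-\Phi')]. \tag{8}$$

Fix $\ell$ and set

$$W=\{j-1,\dots,j+\ell\},\qquad\mathcal H=\sigma(\theta_W,\mathcal U),\qquad\Delta=\sum_{k\in W}w_k(\theta_k'-\theta_k).$$

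The vectors $A,\Delta$ and the event $\{\tau=\ell\}$ are $\mathcal H$-measurable, and $\|\Delta\|\le C\|w\mathbf 1_W\|_1$. Since $\mathcal U$ is independent of the chain, $\nu:=\mathrm{Law}(S\mid\mathcal H)$ equals $\mathrm{Law}(S\mid\theta_W)$. On $\{\tau=\ell\}$ we have $S'=S+\Delta$, so there the conditional law of $S'$ is $\nu':=\nu+\Delta$.

Let $g,g'$ be densities of $\nu,\nu'$. Put $\bar\nu=(\nu+\nu')/2$, $r=(g-g')/(g+g')$ and $R_\ell=\|r\|_{L^{3p}(\bar\nu)}$. The mean value theorem gives

$$|g-g'|\le3p\,(g+g')^{1-1/(3p)}\,\big|g^{1/(3p)}-g'^{1/(3p)}\big|.$$

Hence $R_\ell\le\min\{1,3pH_{3p}(\nu,\nu')\}$. By (J2) and Lemma 2,

$$\|R_\ell\|_{L^{3p}}\le\min\Big\{1,\ \frac{Cp^2\|w\mathbf 1_W\|_1}{\|w\mathbf 1_{W^c}\|_\alpha}\Big\}\le\frac{Cp^2\|w\mathbf 1_W\|_1}{\|w\|_\alpha}.$$

The last step holds because at least one of $\|w\mathbf 1_{W^c}\|_\alpha$ and $\|w\mathbf 1_W\|_1$ is at least $\|w\|_\alpha/2$.

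Since $\nu-\nu'=2r\bar\nu$, Hölder's inequality gives, on $\{\tau=\ell\}$,

$$\big\|\mathbb E[\Phi-\Phi'\mid\mathcal H]\big\|\le2R_\ell\Big(\tfrac12\mathbb E\big[\|\Phi\|^{p'}+\|\Phi'\|^{p'}\mid\mathcal H\big]\Big)^{1/p'}.$$

The last factor has $L^{p'}$ norm at most one. By Hölder's inequality again, the $\ell$-th term of (8) is at most

$$2\,\mathbb P(\tau=\ell)^{1/(3p)}\,\|A\|_{L^{3p}}\,\|R_\ell\|_{L^{3p}}.$$

Take the supremum over $\Phi$ and write $\rho=e^{-c/p}$. We obtain

$$\|\Gamma_j\|_{L^p}\le\frac{Cp^4}{\|w\|_\alpha}\sum_{\ell\ge0}\rho^\ell\sum_{k=j-1}^{j+\ell}|w_k|\le\frac{Cp^4}{\rho(1-\rho)^2}\,a_j,\qquad a_j:=\frac{1-\rho}{\|w\|_\alpha}\sum_{l\ge0}\rho^l|w_{j-1+l}|.$$

The prefactor is at most $Cp^6$. The sequence $a$ is a convex combination of shifts of $|w|/\|w\|_\alpha$, which gives the bounds on $\|a\|_t$. $\blacksquare$

### A.5 Proofs of Theorems 5 and 6

*Interpolation.* Let the datasets differ at index $i$. Given the batches $\Omega=(\Omega_k)_k$, let $T_k,\hat T_k$ be the two gradient steps and put $v_k=\hat T_k-T_k$. For $s\in[0,1]$, let $\mathbb P_s$ be the law under which the batches are drawn as usual and the chain uses the admissible maps $T_k+sv_k$. We have

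$$\|v_j(\theta_{j-1})\|\le\frac Cb\,\mathbf 1_{i\in\Omega_j}\,G_j,$$

where $G_j:=1$ if Assumption 3 holds and $G_j:=1+\|\theta_{j-1}\|$ otherwise. Take $t=2$ in the first case and $t=(1+\alpha)/2$ in the second, and let $t'$ be the conjugate exponent. By (6), $\|G_j\|_{L^t}\le C$ conditionally on $\Omega$.

Given $\Omega$, the path has density $\prod_{k\le N}q(\theta_k-T_k\theta_{k-1}-sv_k(\theta_{k-1}))$. Its logarithmic derivative in $s$ is

$$-\sum_{j=1}^Nv_j(\theta_{j-1})^\top\psi(\sigma\xi_j). \tag{9}$$

The first absolute moment of (9) is bounded uniformly in $s$. By Fubini's theorem, $h(s):=\mathbb P_s(S\in E)$ is absolutely continuous for every Borel set $E$.

Let $\Gamma_j$ be defined under $\mathbb P_s(\cdot\mid\Omega)$, and put $\Lambda:=\sum_j\|v_j(\theta_{j-1})\|\,\|\Gamma_j\|$. Conditioning the $j$-th term of (9) on $(\Omega,\theta_{j-1},S)$ gives, for almost every $s$,

$$h'(s)\le\mathbb E_s[\mathbf 1_{S\in E}\,\Lambda]\le\epsilon h(s)+\mathbb E_s(\Lambda-\epsilon)_+.$$

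By Grönwall's inequality,

$$h(1)\le e^\epsilon h(0)+e^\epsilon\sup_s\mathbb E_s(\Lambda-\epsilon)_+. \tag{10}$$

All estimates below are uniform in $s$, which we drop from the notation.

For a sequence $a$ from Lemma 4, put $\gamma_j:=a_j\mathbf 1_{i\in\Omega_j}/b$ and $Q:=\sum_j\gamma_j$. The $\gamma_j$ are independent and lie in $[0,\bar\mu]$, and $\mathbb EQ=\|a\|_1/n\le\mu$. Hence $\mathbb Ee^{Q/\bar\mu}\le e^{e-1}$. Using also $\|a\|_\alpha\le1$, we get

$$\mathbb EQ\le\mu,\qquad\|Q\|_{L^p}\le Cp\bar\mu,\qquad\mathbb E\|\gamma\|_\alpha^\alpha\le b^{1-\alpha}/n. \tag{11}$$

*Proof of Theorem 5.* Apply Lemma 4 with a fixed $p\ge t'$, and apply Hölder's inequality conditionally on $\Omega$. This gives $\mathbb E\Lambda\le C\,\mathbb EQ\le C\mu$. Now use (10) with $\epsilon=0$. $\blacksquare$

*Proof of Theorem 6.* Let $p=\lceil C_0\log(1/\delta)\rceil$, where the constant $C_0\ge2$ is chosen below. The constant in the theorem is then taken large in terms of $C_0$. We use the inequality $(x-\epsilon)_+\le\epsilon^{1-p}x^p$, valid for $x\ge0$.

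(i) Here (6) gives $\|G_j\|_{L^{2p}}\le C\sqrt p$ conditionally on $\Omega$. Lemma 4 with exponent $2p$, Minkowski's inequality and (11) yield

$$\|\Lambda\|_{L^p}\le Cp^{13/2}\|Q\|_{L^p}\le Cp^{15/2}\bar\mu\le\epsilon/e.$$

The last term of (10) is thus at most $e^{1-p}\le\delta$.

(ii) Now $1<\alpha<2$. Take $C_0\ge t'$. By Lemma 4,

$$\Lambda\le\lambda\sum_j\gamma_jG_jY_j,\qquad\lambda=Cp^6,$$

where $Y_j\ge0$ and $\mathbb E[Y_j^p\mid\Omega]\le1$. Let $\Lambda'$ be the part of this upper bound with $Y_j>e$. We have $\mathbb E[Y_j^{t'}\mathbf 1_{Y_j>e}\mid\Omega]\le e^{t'-p}$ and $\lambda\mu\le1$. Hölder's inequality therefore gives $\mathbb E\Lambda'\le Ce^{-p/t'}$.

Put $\tilde\gamma_l=\sum_{j>l}\kappa^{j-1-l}\gamma_j$ and $Z_l=\sigma\tilde\gamma_l\|\xi_l\|$. Then $\|\tilde\gamma\|_1\le CQ$ and $\|\tilde\gamma\|_\alpha\le C\|\gamma\|_\alpha$. By (6),

$$\sum_j\gamma_jG_j\le C_1Q+\mathcal M,\qquad\mathcal M:=\sum_l\big(Z_l-\mathbb E[Z_l\mid\Omega]\big).$$

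With $u=\epsilon/(2e\lambda)$, it follows that

$$(\Lambda-\epsilon)_+\le\Lambda'+(e\lambda C_1Q-\epsilon/2)_++e\lambda(\mathcal M-u)_+.$$

By (11), $\|e\lambda C_1Q\|_{L^p}\le Cp^7\bar\mu\le\epsilon/(2e)$. So the middle term has mean at most $e^{-p}$. Choose $C_0$ so that the first two terms contribute at most $\delta$ to (10).

For the last term, let $\mathcal M'$ be the sum $\sum_lZ_l\mathbf 1_{Z_l\le u}$, centered conditionally on $\Omega$. Then $\mathcal M\le\mathcal M'+\sum_lZ_l\mathbf 1_{Z_l>u}$. The $Z_l$ are independent given $\Omega$, so (4) and (11) give

$$\mathbb E(\mathcal M-u)_+\le\frac{\mathbb E\mathcal M'^2}{u}+\sum_l\mathbb E[Z_l\mathbf 1_{Z_l>u}]\le\frac{C(bu)^{1-\alpha}}{n}.$$

This contributes at most $C\lambda^\alpha(b\epsilon)^{1-\alpha}/n$ to (10), and $\lambda^\alpha\le C\log^{12}(1/\delta)$. $\blacksquare$

### A.6 Proof of Proposition 7

Let $X_n$ consist of zeros, and let $\hat X_n$ have $e_1$ as its first entry. Put $\omega_j=\sum_{k\ge j}(1-\eta)^{k-j}w_k$ for $1\le j\le N$. Then $\|\omega\|_1\ge\|w\|_1$ and $\|\omega\|_\alpha\le\|w\|_\alpha/\eta$.

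Solve the linear recursion, subtract the contribution of $\theta_0$, and divide by $\|\omega\|_\alpha$. The two outputs then have the laws of $\sigma\xi$ and $\sigma\xi+\eta Qe_1$, where

$$Q:=\sum_j\frac{\omega_j\mathbf 1_{1\in\Omega_j}}{b\|\omega\|_\alpha}$$

is independent of $\xi$. Testing the sign of the first coordinate gives $\mathrm{TV}\ge c\,\mathbb E\min(1,Q)$.

The summands of $Q$ are independent and lie in $[0,1]$, and $\mathbb EQ\ge\eta\mu$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\min(1,Q)\ge1-\mathbb Ee^{-Q}\ge1-e^{-\eta\mu/2}\ge c\min(1,\mu).\qquad\blacksquare$$

### A.7 Proof of Proposition 8

Run two copies of (1) from $x$ and $y$ with the same batches. Use common noise until the first $r_1\ge0$ with $\kappa^{r_1}\|x-y\|\le r_0$, where $r_0$ is as in Appendix A.3. By (5), the distance after $r<r_1$ steps is at most $2\kappa^r\|x-y\|$. After $r_1$ steps it is at most $2r_0$.

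From then on, use the rounds of Appendix A.3. For some $\rho\in[\kappa,1)$, the expected distance after $r\ge r_1$ steps is at most $C\rho^{r-r_1}$. Moreover, $\rho^{-r_1}\le\kappa^{-r_1}\le C(1+\|x-y\|)$.

Therefore $h_k(x):=\mathbb E[\sum_{l\ge k}w_l\theta_l\mid\theta_k=x]$ satisfies

$$\|h_k(x)-h_k(0)\|\le C\tilde w_k(1+\|x\|),\qquad\tilde w_k:=\sum_{r\ge0}\rho^r|w_{k+r}|.$$

The vector $S-\mathbb ES$ is the sum of the martingale differences $d_k=h_k(\theta_k)-\mathbb E[h_k(\theta_k)\mid\theta_{k-1}]$. These satisfy $\|d_k\|\le C\tilde w_k(1+\|\theta_k\|+\|\theta_{k-1}\|)$.

The inequality of Davis (1970) states that $\mathbb E|\sum_kd_k|\le C\,\mathbb E(\sum_kd_k^2)^{1/2}$ for real martingale differences. Applying it to each coordinate and using Lemma 11, we get $\mathbb E\|S-\mathbb ES\|\le C\|\tilde w\|_\alpha\le C\|w\|_\alpha$. $\blacksquare$

## B Proofs of the Results of Section 5

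*Proof of Theorem 9(i).* The TV distance is at most the integral over $s\in[0,1]$ of the first absolute moment of (9). The terms of (9) are martingale differences, and $\|v_j(\theta_{j-1})\|\le C(1+\|\theta_{j-1}\|)/n$.

For $\alpha=2$, orthogonality and (6) bound the $L^2$ norm of (9) by $C\sqrt N/n$. For $\alpha<2$, the function $\psi$ is bounded. Davis' inequality and Lemma 11 then bound the $L^1$ norm of (9) by $CN^{1/\alpha}/n$. $\blacksquare$

*Proof of Theorem 9(ii).* Use the datasets of Appendix A.6. The first coordinate $y_k$ of $\theta_k$ obeys

$$y_k=(1-\eta-s\eta/n)\,y_{k-1}+\sigma\xi_k^{(1)},$$

with $s=0$ for $X_n$ and $s=1$ for $\hat X_n$.

For $u\ge1$, let $\tau=\min\{k\ge0:|y_k|\ge u\}$ and $E=\{\tau\le N-1\}$. The event $E$ occurs whenever $\sigma|\xi_k^{(1)}|\ge2u$ for some $1\le k\le N-1$. So, under both datasets, $\mathbb P(E)\ge1-\exp(-cNu^{-\alpha})$.

On $E$, define the observable residual

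$$Z:=-\operatorname{sign}(y_\tau)\,\big(y_{\tau+1}-(1-\eta)y_\tau\big).$$

Given the past up to time $\tau$, it has the law of $\sigma\xi^{(1)}+s\eta|y_\tau|/n$.

Take $u=N^{1/\alpha}$. The statistic $\mathbf 1_E\operatorname{sign}(Z)$ has mean zero for $s=0$ and mean at least $c\min(1,u/n)$ for $s=1$. This proves the lower bound.

If $N/n^\alpha\to\infty$, choose instead $n\ll u\ll N^{1/\alpha}$. The probability of $E\cap\{Z>\eta u/(2n)\}$ then tends to zero for $s=0$ and to one for $s=1$. $\blacksquare$

## C Technical Lemmas

The first lemma is a directional version of an inequality of Bobkov (2019), and the proof follows his reduction to uniform laws.

**Lemma 10.** *Let $\nu$ be the convolution of $C^1$ probability densities $g_0,\dots,g_p$ on $\mathbb R^d$. Then*

$$\mathcal I_p(\nu)\le\frac d{p!}\sum_{l=0}^p\prod_{l'\ne l}\|\nabla g_{l'}\|_{L^1}.$$

*Proof.* Fix a direction $e_i$. On each line parallel to $e_i$, decompose each set $\{g_l>r\}$, $r>0$, into its component intervals. The layer-cake formula then writes $g_l$ as a mixture of uniform laws on segments parallel to $e_i$, each weighted by its length.

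Let $\ell_l$ be the random length in this mixture. Then $\mathbb E[1/\ell_l]$ is the number of components, integrated over lines and levels. Each component has its own left endpoint, at which $g_l=r$. The Banach indicatrix formula therefore gives $\mathbb E[1/\ell_l]\le\|\partial_ig_l\|_{L^1}$.

Choose the $p+1$ segments independently. Given the segments, the sum lies on a line. Its density $h$ on that line is symmetric and supported on an interval of length $\sum_l\ell_l$. It is proportional to the volume of a hyperplane section of a box in $\mathbb R^{p+1}$. By Brunn's theorem, $h^{1/p}$ is concave on its support.

At a small distance $s$ from either endpoint, $h=s^p/(p!\prod_l\ell_l)$. Concavity thus gives $|(h^{1/p})'|^p\le1/(p!\prod_l\ell_l)$ almost everywhere. Consequently,

$$\int|h^{1/p}(y-t)-h^{1/p}(y)|^p\,\mathrm dy\le|t|^p\int|(h^{1/p})'|^p\le\frac{|t|^p}{p!}\sum_l\prod_{l'\ne l}\frac1{\ell_{l'}}.$$

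Average over the segments using the joint convexity of $H_p^p$, and sum over $i$. $\blacksquare$

**Lemma 11.** *For $\alpha\in(1,2]$, every process satisfying (6), and every finite sequence $u$,*

$$\mathbb E\Big(\sum_{k\ge0}u_k^2(1+\|\theta_k\|)^2\Big)^{1/2}\le C\|u\|_\alpha.$$

*Proof.* Normalize $\|u\|_\alpha=1$, so that $\|u\|_2\le1$. By (6) and the triangle inequality in $\ell^2$, the left side is at most

$$C+\sigma\sum_{r\ge0}\kappa^r\,\mathbb E\Big(\sum_{k>r}u_k^2\|\xi_{k-r}\|^2\Big)^{1/2}.$$

For $\alpha=2$, each expectation is bounded by Jensen's inequality. For $\alpha<2$, put $Z_k=|u_k|\|\xi_{k-r}\|$. By (4),

$$\mathbb E\Big(\sum_kZ_k^2\Big)^{1/2}\le\Big(\sum_k\mathbb E[Z_k^2\mathbf 1_{Z_k\le1}]\Big)^{1/2}+\sum_k\mathbb E[Z_k\mathbf 1_{Z_k>1}]\le C.\qquad\blacksquare$$

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
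- J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.
- S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
- R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. *Trans. Amer. Math. Soc.*, 95, 1960.
- S. G. Bobkov. Moments of the scores. *IEEE Trans. Inform. Theory*, 65, 2019.
- S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138, 2007.
- R. Chourasia, J. Ye, and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 8, 1970.
- S. De, L. Berrada, J. Hayes, S. L. Smith, and B. Balle. Unlocking high-accuracy differentially private image classification through scale. arXiv:2204.13650, 2022.
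- R. L. Dobrushin and B. Tirozzi. The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.*, 54, 1977.
- B. Dupuis, M. Gürbüzbalaban, U. Şimşekli, J. Wang, S. Yıldırım, and L. Zhu. Rényi differential privacy for heavy-tailed SDEs via fractional Poincaré inequalities. arXiv:2511.15634, 2025.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9, 2014.
- V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020. arXiv:2005.04763.
- J.-P. Kahane and R. Salem. Sur la convolution d'une infinité de distributions de Bernoulli. *Colloq. Math.*, 6, 1958.
- D. Luo and J. Wang. Refined basic couplings and Wasserstein-type distances for SDEs with Lévy noises. *Stochastic Process. Appl.*, 129, 2019.
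- J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 25, 1973.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.
- S. Pandey, P. Sarkar, P.-L. Loh, and D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.
- K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
- U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım, and L. Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: Guarantees without gradient clipping. arXiv:2403.02051, 2024.
- H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. *NeurIPS*, 2021.
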